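# Efficient Black-Box Control and the Approximation of Lattice Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the start-up cost of controlling an unknown linear system along one trajectory. Chen and Hazan gave a polynomial-time algorithm whose start-up cost is exponential in the dimension $d_x$, and a nearly matching lower bound for systems with real coefficients. We ask how far their algorithm can be improved on *mixed-signal* systems, in which a stable real-valued part is coupled to a part with fixed-point coefficients.

With unlimited computation the improvement is large. The optimal start-up cost is $2^{\tilde\Theta(\sqrt{d_x})}$ under unit noise, and polynomial under noise of size $2^{-d_x}$. In polynomial time it is slight. Cost $2^{o(d_x)}$ is attainable, but cost $2^{d_x^{1-\varepsilon}}$, at either noise level, would break learning with errors with subexponential modulus. The hard instances have independent coefficients, independent noise and quadratic costs.

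The connection runs in both directions. For quantum polynomial time and unit noise, the optimal start-up cost has exponent exactly $(1+\delta)/2$, where $\delta$ is the infimal exponent for which worst-case short lattice vectors can be approximated within $2^{n^{\delta}}$.

## 1 Introduction

A learner placed in an unstable system pays for every round it spends learning, since the state grows geometrically in the meantime. Chen and Hazan [11] quantified this price. Their efficient algorithm has sublinear regret up to an additive term exponential in the size of the system, and they showed that such a term is necessary even with unlimited computation. Requiring efficiency therefore appears to cost almost nothing.

Their lower bound rests on a dimension count: $t$ observations say nothing about a Gaussian matrix outside a $t$-dimensional subspace. This count fails for coefficients of finite word length, such as those of a digital filter, because one accurate measurement can determine many of them. One may then hope for a much better algorithm.

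We show that a much better algorithm exists, and that **making it efficient amounts to improving lattice basis reduction**. As far as we know, earlier lower bounds on the start-up cost are all information-theoretic.

### 1.1 Statement of results

The system is
$$x_{t+1}=Ax_t+u_t+w_t,\qquad x_t\in\mathbb R^{d_x},$$
with $A$ unknown and of bounded norm. The input matrix is the identity, as in the lower bounds of [11]. A known set of *digital* rows of $A$ has entries with $O(\log d_x)$ bits. The other rows are real, and their coordinates form a contractive subsystem when the digital ones are disconnected. The start-up cost is the part of the regret that does not grow with the horizon.

| Controller | Noise bound $1$ | Noise bound $2^{-d_x}$ |
|---|---|---|
| Efficient, [11] | $2^{O(d_x\log d_x)}$ | $2^{O(d_x\log d_x)}$ |
| Efficient, this paper | $2^{O(d_x\sqrt{\log\log d_x/\log d_x})}$ | $2^{O(d_x\log\log d_x/\log d_x)}$ |
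| Efficient, ruled out under LWE | $2^{d_x^{1-\varepsilon}}$ | $2^{d_x^{1-\varepsilon}}$ |
| Unrestricted, optimal | $2^{\tilde\Theta(\sqrt{d_x})}$ | $\mathrm{poly}(d_x)$ |

*Table 1: Start-up cost for mixed-signal systems.*

For unit noise, Theorems 2, 3 and 11 give the following.

1. An algorithm approximating the shortest independent vectors problem (SIVP) within a factor $\gamma$ gives a controller with start-up cost $2^{O(\sqrt{d_x\log(d_x\gamma)})}$.

2. A controller with start-up cost $2^{c\sqrt{n\log q}}$ in dimension $d_x=\Theta(n\log n)$ gives an algorithm for learning with errors (LWE) in dimension $n$ with modulus $q$. Here $c>0$ is an absolute constant. This in turn gives a quantum algorithm for SIVP with factor $q\cdot\mathrm{poly}(n)$.

3. Every controller, efficient or not, has start-up cost $2^{\Omega(\sqrt{d_x})}$.

The first two statements are unconditional reductions, and they match up to logarithmic factors in the exponent. The upper bound covers purely digital systems. The lower bounds use systems in which half of the rows are digital.

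The main difficulty in the lower bound is that the learner chooses its inputs. A probe with entries $1,4,16,\dots$ reads off many coefficients at once, with no lattice problem to solve. Hardness of regression with random covariates is therefore not enough.

We use the feedback loop against the learner. The real-valued block adds a fresh Gaussian vector to every probe of the digital block, and we hide an LWE challenge in the low-order digits of the sum. The learner can still write on the high-order digits. However, each bit per row that it extracts in this way roughly doubles the next Gaussian vector, and these doublings cannot be undone. The leakage therefore telescopes. A learner that keeps the state below $2^\tau$ for $O(\tau)$ rounds extracts only $\tilde O(\tau)$ bits per row from the high-order digits, although it observes order $\tau^2$ bits per row.

### 1.2 Related work

**Black-box control.** Abbasi-Yadkori and Szepesvári [1] obtained sublinear regret with an inefficient algorithm. Chen and Hazan [11] gave an efficient one, building on [19], and Chen et al. [10] treated model misspecification. Smaller costs are possible when there are few unstable modes [20, 32]. The lower bounds of [11], which follow [9], are statistical, as are those of [29, 31].

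**Computational hardness.** Hardness results for controller synthesis concern systems that are given as input [2, 6]. In our setting synthesis is trivial once $A$ is known. Statistical–computational gaps are known for reinforcement learning in specially constructed Markov decision processes [17, 21]. One could also manufacture a gap here by producing $A$ with a pseudorandom generator. Our instances contain no such structure.

**Lattices in inference.** Our identification phase adapts the method of Lagarias and Odlyzko [22] for low-density subset sum, which Gamarnik and Zadik [14] applied to regression.

Several tools in the lower bound are borrowed from cryptography: replacing a uniform matrix by a lossy one [8, 16, 24, 26], the knapsack form of LWE [23], concatenating base-$q$ digits [7], and placing a challenge in the fractional part of a Gaussian [18, 30]. Those problems have covariates that the solver does not choose. The new ingredient here is the treatment of adaptive inputs and of state growth, in Lemmas 9 and 10.

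## 2 Setting and Background

Logarithms are to base 2. We take $d_x\ge2$, and fix $\beta=320$ and $b=\lceil\log d_x\rceil$. The learner is given $d_x$, a set $D\subseteq[d_x]$, an integer $0\le p\le d_x$, the constant $G$ below, and the horizon.

**Assumption 1 (Mixed-signal system).** We have $\|A\|\le\beta$. The rows of $A$ indexed by $D$ have entries in $2^{-b}\mathbb Z$. The principal submatrix on the complement of $D$ has norm at most $1/2$.

**Assumption 2.** The disturbances and costs are fixed before the interaction, $\|x_1\|\le1$, and $\|w_t\|\le 2^{-p}$.

**Assumption 3.** Each cost $c_t$ is convex with $c_t(0,0)=0$, and $\|\nabla c_t(x,u)\|\le G\rho$ whenever $\|x\|,\|u\|\le\rho$.

**Definition 1 (Strong stability [12]).** We call $K$ strongly stable if $\|K\|\le4\beta$ and $A+K=HLH^{-1}$ with $\|H\|\|H^{-1}\|\le4\beta$ and $\|L\|\le3/4$.

Regret is measured against the best strongly stable linear controller in hindsight. The lower bounds hold for any comparator class containing $K=-A$.

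**Definition 2 (Start-up cost).** An algorithm has start-up cost $\Phi(d_x)$ if, for every instance and horizon $T$, with probability at least $2/3$,
$$\mathrm{Regret}_T\le \mathrm{poly}(d_x,G,\log T)\cdot\big(\Phi(d_x)+T^{2/3}\big).$$

### 2.1 Notations

Floors and rounding act coordinatewise, and $A_i$ is the $i$-th row of $A$. For $N>0$, let $\psi(N)$ be the positive root of
$$\psi\cdot(\psi+p)=N.$$
Then $\psi(N)\le\min\{\sqrt N,N/p\}$, and $\psi(cN)\le c\,\psi(N)$ for $c\ge1$.

### 2.2 Lattice problems

For a full-rank lattice $\Lambda\subset\mathbb R^n$, let $\lambda_i(\Lambda)$ be the least radius of a ball about the origin containing $i$ independent lattice vectors. The dual lattice $\Lambda^*$ consists of the vectors having integer inner product with all of $\Lambda$. The problem $\mathrm{SIVP}_\gamma$ asks for $n$ independent lattice vectors of length at most $\gamma(n)\lambda_n(\Lambda)$.

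**Fact A** ([5]). $\lambda_1(\Lambda)\lambda_n(\Lambda^*)\le n$.

**Fact B** ([3, 28]; see [15] for the passage from shortest vectors to SIVP). $\mathrm{SIVP}_\gamma$ is solvable in randomized polynomial time for some $\gamma=2^{O(n\log\log n/\log n)}$.

The problem $\mathrm{LWE}_{n,q}$ is to distinguish $(U,\ s^\top U+e^\top \bmod q)$ from a uniformly random pair. Here $U\in\mathbb Z_q^{n\times2n}$ and $s\in\mathbb Z_q^n$ are uniform, and the entries of $e$ are independent $N(0,n^2)$ variables rounded to integers. An algorithm *solves* it if its advantage is at least $1/\mathrm{poly}(n)$ for all large $n$.

**Fact C** ([27], and [25] for arbitrary modulus). Let $n^2\le q\le2^n$. If $\mathrm{LWE}_{n,q}$ is solvable in classical or quantum polynomial time, then $\mathrm{SIVP}_{q\cdot\mathrm{poly}(n)}$ is solvable in quantum polynomial time.

Let $\delta_{\rm c}$ be the infimum of $\delta>0$ such that SIVP with factor $2^{n^\delta}$ is solvable in randomized polynomial time. Define $\delta_{\rm q}$ likewise for quantum algorithms. Then $\delta_{\rm q}\le\delta_{\rm c}\le1$, and to our knowledge neither is known to be below $1$.

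## 3 Algorithm and main theorem

Algorithm 1 keeps the three phases of [11]. The probes there increase rapidly, so that each dominates the past. Ours all have the same scale, and lattice decoding separates their effects.

> **Algorithm 1: Black-box control by lattice decoding**
>
> **Input:** a solver for $\mathrm{SIVP}_\gamma$. Set $W=2^{-p}$, $\Gamma=24\beta d_x^3\gamma(2d_x)$ and $N=4d_x\log(3\Gamma)$. Set $T_1=\min\{d_x,\lceil\psi(N)\rceil\}$, $R=2^{\lceil N/T_1\rceil}$ and $x_{\max}=\beta^{T_1+1}(2+\sqrt{d_x}\,WR)$.
>
> **Phase 1: Identification of the digital rows**
> 1. For $t=1,\dots,T_1+1$, play $u_t=W\bar u_t$, with $\bar u_t$ uniform on $\{0,\dots,R-1\}^{d_x}$.
> 2. Let $\bar x_t=\lfloor x_t/W\rfloor$, and let $X$ have rows $\bar x_2,\dots,\bar x_{T_1+1}$. Define $\Lambda=\{(v,e)\in\mathbb Z^{d_x}\times\mathbb Z^{T_1}: e\equiv Xv \bmod R\}$.
> 3. Run the solver on $\Lambda^*$, and let the rows of $M$ be its output.
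> 4. For $i\in D$, let $\zeta^i=\big(2^b(\bar x_{t+1}-\bar u_t)_i\big)_{t=2}^{T_1+1}$. Let $\hat A_i$ be $2^{-b}$ times the first $d_x$ coordinates of $M^{-1}\mathrm{round}\big(M(0,\zeta^i)\big)$.
>
> **Phase 2: Stabilization**
>
> 5. Let $K$ have rows $-\hat A_i$ for $i\in D$, and zero rows elsewhere. Play $u_t=Kx_t$ for $\lceil3\log x_{\max}\rceil$ rounds.
>
> **Phase 3: Nonstochastic control**
>
> 6. Run Algorithm 1 of [19] with the controller $K$.

Let $\alpha_\infty$ be the infimum of $\alpha>0$ such that some algorithm has start-up cost $2^{d_x^\alpha}$. Define $\alpha_{\rm c}$ and $\alpha_{\rm q}$ likewise for efficient classical and quantum algorithms.

**Theorem 1.** *For unit noise ($p=0$),*
$$\alpha_\infty=\frac12,\qquad \alpha_{\rm q}=\frac{1+\delta_{\rm q}}2\ \le\ \alpha_{\rm c}\ \le\ \frac{1+\delta_{\rm c}}2 .$$
*For $p=d_x$, an unrestricted algorithm has polynomial start-up cost, and*
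$$\alpha_{\rm q}=\delta_{\rm q}\le\alpha_{\rm c}\le\delta_{\rm c}.$$
*Moreover, suppose that for every $0<\delta<1$, no classical polynomial-time algorithm solves $\mathrm{LWE}_{n,q}$ with $q=2^{\lceil n^\delta\rceil}$. Then $\alpha_{\rm c}=1$ at both noise levels.*

The upper bounds come from the next theorem. The lower bounds are proved in Section 5.

**Theorem 2.** *Let $\gamma$ be nondecreasing with $1\le\gamma(n)\le2^n$. Algorithm 1 calls the solver once, in dimension at most $2d_x$, and is otherwise efficient. Its start-up cost is*
$$2^{O\left(\psi\left(d_x\log(d_x\gamma(2d_x))\right)\right)}.$$

Exhaustive search ($\gamma=1$) and Fact B give our upper bounds in Table 1. A randomized solver can be repeated to make its failure probability negligible.

## 4 Analysis Outline

Full proofs for this section are in Appendices A and B.

### 4.1 Identifying the digital rows

The random probes make $X$ uniform modulo $R$, so $\Lambda$ has no short nonzero vectors (Lemma 7). For a digital row, $a=2^bA_i^\top$ is an integer vector, and the lattice point $(a,Xa)$ is close to the known target $(0,\zeta^i)$. Rounding against short dual vectors, as in Babai's method [4], recovers it exactly (Lemma 8).

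The phase multiplies the state by about $\beta^{T_1}$ and uses probes of size about $2^{N/T_1-p}$. The choice $T_1\approx\psi(N)$ balances these two quantities.

### 4.2 Stabilization and nonstochastic control

Cancelling the digital rows leaves a block triangular system whose diagonal blocks are contractions. Thus $K$ is strongly stable, although the real-valued rows have not been identified. Once the state has decayed, the guarantee of [19] applies.

## 5 Lower Bound on Efficient Black-box Control

**Definition 3 (Efficient controller).** A controller chooses $u_t$ as a measurable function of the history and a random string. It is *efficient* if it is a probabilistic or quantum machine running in time $\mathrm{poly}(d_x,T)$. Such a machine may read any polynomial number of binary digits of the states, and it outputs rational controls.

A quantum controller interacts with the system classically, so for probabilistic arguments it is an ordinary randomized controller.

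**The construction.** Let $d_x=2d$, and write $x_t=(y_t,z_t)$ and $u_t=(u_t^y,u_t^z)$. The coordinates of $z$ are digital. Let $\nu$ be the power of two in $(\frac1{2\sqrt d},\frac1{\sqrt d}]$. The *hard distribution* is
$$y_{t+1}=Fz_t+u^y_t,\qquad z_{t+1}=\nu Sy_t+u^z_t+w_t, \tag{1}$$
with the following independent ingredients:

- $F$ has i.i.d. $N(0,40^2/d)$ entries, and $S$ is uniform on $\{\pm1\}^{d\times d}$;
- $w_t$ is uniform on $[-\eta,\eta]^d$, where $\eta=2^{-p}/d$;
- $z_1=e_1/128$ and $y_1\sim N(0,\sigma_0^2I)$, where $\sigma_0=40/(128\sqrt d)$.

The cost is $\|x\|^2+\|u\|^2$.

A $d\times d$ matrix of independent signs or standard normals has norm at most $8\sqrt d$, except with probability $e^{-3d}$. This follows from the subgaussian tail bound and a union bound over two $1/4$-nets of size $9^d$. Hence Assumptions 1–3 hold with probability $1-e^{-\Omega(d)}$.

Given an integer $\tau$, we say that a run **overflows** if $\|x_t\|>2^\tau$ for some $t\le3\tau$.

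**Theorem 3.** *Let $n$ be large and $d=\lceil500n\log n\rceil$. Let $q$ be a power of two with $n^2\le q\le2^n$, and let $\tau\ge\log d$ be an integer with*
$$\tau(\tau+p)\le\frac{n\log q}{25}.$$
*Suppose an efficient controller avoids overflow with probability at least $1/2$ on the hard distribution. Then a polynomial-time algorithm, given these parameters, has advantage at least $1/(9d)$ for $\mathrm{LWE}_{n,q}$. The algorithm is classical if the controller is.*

*Proof.* We run the controller against a simulator driven by a matrix $J$. If $J$ is uniform, the simulator is close to (1). If $J$ comes from LWE samples, no controller can avoid overflow.

**The simulator.** Its *seed* is a matrix $J\in\{0,\dots,q-1\}^{d\times m}$ with columns $J^{(1)},\dots,J^{(m)}$. It also takes an integer $r$, and we require
$$\log d\le\tau\le\frac d{1000\log d},\qquad q^r\ge2^{2\tau+p},\qquad m\ge3\tau r. \tag{2}$$
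For $0\le t<3\tau$, put
$$\theta_t=\sum_{j=1}^rq^{-j}J^{(tr+j)}\in[0,1)^d .$$

The simulator draws $S$ and the $w_t$ as above, and never draws $F$. It also draws independent $g_t\sim N(0,I_d)$ and $\xi_t$ uniform on $[0,q^{-r})^d$. It sets $z_1=e_1/128$.

Let $V_t=\mathrm{span}(z_1,\dots,z_t)$. Put $s_0=1/128$ and $\mu_0=0$. For $t\ge1$, write the orthogonal projection of $z_t$ onto $V_{t-1}$ as $\sum_{j<t}\alpha_jz_j$, and put
$$s_t=\mathrm{dist}(z_t,V_{t-1}),\qquad \mu_t=u_t^y+\sum_{j<t}\alpha_j(y_{j+1}-u_j^y).$$
In the true system, $\mu_t$ is the predictable part of $y_{t+1}$, and $s_t$ is the length of the part of $z_t$ on which $F$ is still unknown. Define
$$\sigma_t=\frac{40s_t}{\sqrt d},\qquad \Delta_t=\frac{\sigma_t}{d^3},\qquad k_t=\Big\lfloor\frac{\mu_t+\sigma_tg_t}{\Delta_t}\Big\rfloor\in\mathbb Z^d .$$
For $t\ge0$, the simulated states are
$$\tilde y_{t+1}=\Delta_t(k_t+\theta_t),\qquad y_{t+1}=\tilde y_{t+1}+\Delta_t\xi_t,\qquad z_{t+2}=\nu S\tilde y_{t+1}+u^z_{t+1}+w_{t+1}. \tag{3}$$
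The controller is shown $(y_t,z_t)$. Because $w_t$ has a density, every $s_t$ is positive almost surely.

**Lossy seeds.** Call $J$ *lossy* if $a^\top J$, computed over the integers, takes at most $2^{d/30}$ values as $a$ ranges over $\{\pm1\}^d$. The next three lemmas assume (2) and that $d$ is large. They are proved in Appendix C.

**Lemma 4.** *If $J$ is uniform, the overflow probabilities in (1) and in the simulation differ by at most $21/d$.*

**Lemma 5.** *If $J$ is lossy, every controller overflows in the simulation with probability $1-e^{-\Omega(d)}$.*

**Lemma 6.** *Suppose the controller is efficient and $m\log q\le\mathrm{poly}(d)$. For every $J$, the simulation can be run in polynomial time with a change of $o(1)$ in its overflow probability.*

**The reduction.** Take $m=n$ and $r=\lceil(2\tau+p)/\log q\rceil$. For large $n$ we have $\log d\le2\log n$. Hence $\tau\le n/5\le d/(1000\log d)$, and
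$$3\tau r\le3\tau+\frac{6\tau(\tau+p)}{\log q}\le\frac{3n}5+\frac{6n}{25}\le n .$$
So (2) holds.

Consider an input $(U,Y)$ with $Y\in\mathbb Z_q^{d\times2n}$. Either $Y$ is uniform, or $Y=\Sigma U+E$ consists of $d$ LWE rows with independent secrets and errors. Write $U=[U_1\ U_2]$ with square blocks. Since $q$ is a power of two, $U_1$ is invertible with probability at least $1/4$. If it is not, reject. Otherwise set
$$H=\begin{pmatrix}-U_1^{-1}U_2\\ I\end{pmatrix},\qquad J=YH\bmod q,$$
run the simulation, and accept if it does not overflow.

If $Y$ is uniform, so is $J$. By Lemmas 4 and 6, we accept with probability at least $1/8-o(1)$.

In the other case $J\equiv EH \pmod q$, because $UH=0$. With probability $1-o(1)$, all entries of $E$ are at most $n^2$ in absolute value. Then $a^\top E$ takes at most $(2dn^2+1)^{2n}\le d^{6n}$ values. Each value determines $a^\top J$ modulo $q$, and the entries of $a^\top J$ lie in $(-dq,dq)$. So $a^\top J$ takes at most
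$$d^{6n}(2d)^n\le d^{8n}\le2^{d/30}$$
values, and $J$ is lossy. By Lemmas 5 and 6, we accept with probability $o(1)$.

The advantage is thus at least $1/9$. Given a single LWE challenge, place it in a uniformly chosen row of $Y$. Fill the earlier rows with fresh LWE rows for the same $U$, and the later rows uniformly. This hybrid argument gives advantage at least $1/(9d)$. ∎

**Proof of Theorem 1.** Theorem 2 with $\gamma=2^{n^\delta}$, $0<\delta\le1$, gives start-up cost $2^{O(d_x^{(1+\delta)/2})}$ for $p=0$, and $2^{O(d_x^\delta)}$ for $p=d_x$. With $\gamma=1$ it gives $2^{O(\sqrt{d_x\log d_x})}$ and $\mathrm{poly}(d_x)$. These are all the upper bounds.

For the lower bounds, take the horizon $T=3\tau$. On an admissible instance, the comparator $-A$ pays at most $1+\beta^2$ per round, whereas an overflow costs more than $4^\tau$. So if $\tau/d^\alpha\to\infty$, an algorithm with start-up cost $2^{d_x^\alpha}$ avoids overflow with probability at least $2/3-o(1)$. Theorem 11 in Appendix D then gives $\alpha_\infty\ge1/2$ for $p=0$.

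Now suppose the algorithm is efficient and $\alpha<1$. Let $q=2^{\lceil n^\delta\rceil}$, with a rational $\delta\in(0,1)$ chosen as follows.

- For $p=0$, take any $\delta>2\alpha-1$, and $\tau=\lfloor n^{(1+\delta)/2}/5\rfloor$.
- For $p=2d$, take any $\delta>\alpha$, and $\tau=\lfloor n^{1+\delta}/(75d)\rfloor$.

In both cases $\tau/d^\alpha\to\infty$ and the parameter conditions of Theorem 3 hold. So $\mathrm{LWE}_{n,q}$ is solvable in polynomial time, which proves the last claim of the theorem. By Fact C, $\delta_{\rm q}\le\delta$. Taking infima gives $\alpha_{\rm q}\ge(1+\delta_{\rm q})/2$ for $p=0$, and $\alpha_{\rm q}\ge\delta_{\rm q}$ for $p=d_x$. Finally, $\alpha_{\rm c}\ge\alpha_{\rm q}$. ∎

## 6 Conclusion

For mixed-signal systems, a short and cheap trajectory contains enough information to stabilize the system. Extracting it is as hard as approximating lattice problems. Under LWE with subexponential modulus, the algorithm of Chen and Hazan therefore has the best possible power of $d_x$ in its exponent among efficient algorithms, even at noise levels where the information-theoretic cost is polynomial.

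Two questions remain. Our reduction plants its challenge through the real-valued block, so it does not establish hardness for purely digital systems. Also, the exact equivalence with worst-case SIVP is for quantum algorithms, because Fact C is a quantum reduction.

## A Proofs for Section 4.1

**Lemma 7.** *With probability at least $1-(3\Gamma)^{-d_x}$, we have $\lambda_1(\Lambda)>\Gamma$.*

*Proof.* We have $\bar x_{t+1}=\lfloor(Ax_t+w_t)/W\rfloor+\bar u_t$, and $\bar u_t$ is independent of the past and of $w_t$. So $X\bmod R$ is uniform.

Let $(v,e)\ne0$ be an integer vector of norm at most $\Gamma$. If $v=0$, it is not in $\Lambda$, because $R\ge(3\Gamma)^4>\Gamma$. If $v_j\ne0$, each entry of $Xv$ takes a prescribed value modulo $R$ with probability at most $\gcd(v_j,R)/R\le\Gamma/R$, independently across entries.

There are at most $(3\Gamma)^{2d_x}$ such vectors. The failure probability is therefore at most
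$$(3\Gamma)^{2d_x}(\Gamma/R)^{T_1}\le(3\Gamma)^{3d_x}2^{-N}=(3\Gamma)^{-d_x}.\qquad∎$$

**Lemma 8.** *If $\lambda_1(\Lambda)>\Gamma$, then $\hat A_i=A_i$ for every $i\in D$.*

*Proof.* Let $a=2^bA_i^\top\in\mathbb Z^{d_x}$. The two floors and the disturbance give
$$|(\bar x_{t+1}-\bar u_t)_i-A_i\bar x_t|\le2+\beta\sqrt{d_x}\le2\beta\sqrt{d_x}.$$
Since $2^b\le2d_x$ and $T_1\le d_x$,
$$\|(a,Xa)-(0,\zeta^i)\|\le2\beta d_x+4\beta d_x^2\le6\beta d_x^2 .$$
By Fact A, every row of $M$ has norm less than $2d_x\gamma(2d_x)/\Gamma=1/(12\beta d_x^2)$. So each coordinate of $M(0,\zeta^i)$ differs by less than $1/2$ from that of the integer vector $M(a,Xa)$. Rounding recovers this vector, and $M$ is invertible. ∎

## B Proofs for Section 4.2

We use the following case of the main theorem of [19]. Suppose the input matrix is the identity, a strongly stable controller is known, the disturbances are oblivious and bounded by a constant, and Assumption 3 holds. Then, with probability at least $0.99$, their algorithm has regret at most $\mathrm{poly}(d_x,G,\log T)\,T^{2/3}$.

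**Proof of Theorem 2.** Unrolling the dynamics shows that all states and controls in Phase 1 have norm at most $x_{\max}$.

If $\psi(N)\le d_x$, then $\log(WR)\le N/\psi(N)+1-p=\psi(N)+1$. Otherwise $T_1=d_x<\psi(N)$, and $\log R\le4\log(3\Gamma)+1=O(d_x)$. In both cases
$$x_{\max}\le\mathrm{poly}(d_x)\,2^{O(\psi(N))}.$$

Assume the event of Lemma 7, and let $P_D$ be the coordinate projection onto $D$. By Lemma 8, $K=-P_DA$. With $H=I-P_D+P_D/(4\beta)$,
$$H^{-1}(A+K)H=(I-P_D)A(I-P_D)+\frac1{4\beta}(I-P_D)AP_D,$$
which has norm at most $1/2+1/4$. So $K$ is strongly stable.

After $j$ rounds of Phase 2, the state has norm at most $4\beta(3/4)^jx_{\max}+16\beta$. At the end of the phase this is at most $20\beta$.

Assumption 3 gives $|c_t(x,u)|\le2G\rho^2$ when $\|x\|,\|u\|\le\rho$. Strongly stable comparators have bounded states and controls. So the first two phases contribute at most $\mathrm{poly}(d_x,G)\,x_{\max}^2$ to the regret.

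For Phase 3, treat its initial state as a disturbance, as in [11], and apply the bound from [19]. Restarting a comparator from that state changes its trajectory by $O((3/4)^j)$ after $j$ rounds, and its total cost by $O(G)$.

Finally, $N=O(d_x\log(d_x\gamma(2d_x)))$ and $\psi(cN)\le c\,\psi(N)$. ∎

## C Proofs for the Lower Bound for Efficient Algorithms

### C.1 Uniform seeds

**Proof of Lemma 4.** In (1), the vectors $z_t$ are adaptive queries to the Gaussian matrix $F$. Given the answers to the first $t-1$ queries and all randomness other than $F$, the restriction of $F$ to $V_{t-1}^\perp$ keeps its Gaussian law. This is the conditioning lemma in Appendix D of [11]. So (1) can be generated by drawing $y_{t+1}\sim N(\mu_t,\sigma_t^2I)$ at each step.

Consider a hybrid process, which is (3) with $y_{t+1}$ in place of $\tilde y_{t+1}$ in the equation for $z_{t+2}$. For uniform $J$, the vectors $\theta_t+\xi_t$ are independent and uniform on $[0,1)^d$. Thus the hybrid differs from (1) only in that the fractional part of each coordinate of $y_{t+1}/\Delta_t$ is redrawn uniformly.

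Such a coordinate has a Gaussian density $f$ of standard deviation $d^3$. Redrawing replaces $f$ by its average on each unit interval, which costs at most $\frac12\int|f'|\le d^{-3}$ in total variation. Over $d$ coordinates and at most $d$ rounds, the total is at most $1/d$.

Next compare the hybrid with the simulation, using the same $S,J,g_t,\xi_t$ and stopping at the first overflow. The conditional laws of $z_{t+2}$ are uniform on two cubes of side $2\eta$, shifted by $\nu\Delta_tS\xi_t$. Since $s_t\le2^\tau$, each coordinate of the shift is at most $40\cdot2^\tau/(d^3q^r)$. By (2), their total variation distance is at most
$$\frac d{2\eta}\cdot\frac{40\cdot2^\tau}{d^3q^r}=\frac{20\cdot2^{\tau+p}}{d\,q^r}\le\frac{20}{d^2}.$$
Summing over rounds gives at most $20/d$. ∎

### C.2 Lossy seeds

Fix a lossy $J$ and a time $0\le t\le3\tau-2$. Let $\omega$ denote all randomness other than $S$, including the controller's. Define the *record*
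$$\mathcal H_t=(SJ,\ Sk_0,\dots,Sk_{t-1}).$$
By (3),
$$z_{j+2}=\nu\Delta_j(Sk_j+S\theta_j)+u^z_{j+1}+w_{j+1}, \tag{4}$$
and $S\theta_j$ is a function of $SJ$. By induction, $(\omega,\mathcal H_t)$ determines the states and controls up to time $t+1$, as well as $k_0,\dots,k_t$.

The same induction shows that, for fixed $\omega$, the sign matrices producing the same record as $S$ form a product $C_1\times\dots\times C_d$ of sets of rows, where
$$C_i=\{a\in\{\pm1\}^d:\ a^\top J=S_iJ,\ \ a^\top k_j=S_ik_j\text{ for all }j<t\}.$$
Given $(\omega,\mathcal H_t)$, the matrix $S$ is uniform on this product.

Let $\mathcal R_t$ be the event that $s_j\le2^\tau$ for all $j\le t+1$, and $s_{j+2}\ge2s_j$ for all $0\le j<t$. Call row $i$ *free* if $\mathrm{dist}(e_i,V_{t+1})\ge1/2$.

We first show that bounded growth leaves the free rows almost undetermined.

**Lemma 9.** *For each $i$,*
$$\Pr\big[\mathcal R_t,\ i\text{ is free},\ |C_i|<2^{0.9d}\big]\le2^{-d/20}.$$

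*Proof.* Fix $\omega$ and all rows of $S$ other than the $i$-th, which we denote by $a$. We count the records arising from choices of $a$ for which $\mathcal R_t$ holds and $i$ is free.

For such a choice, put $h_j=\lceil\log(s_{j+2}/s_j)\rceil$ for $0\le j<t$. These are positive integers. Since $s_0=s_1=2^{-7}$, telescoping gives
$$\sum_{j<t}h_j\le t+\log\frac{s_ts_{t+1}}{s_0s_1}\le3\tau+2\tau+14\le6\tau .$$
So there are at most $2^{6\tau}$ possible sequences $(h_j)$. There are at most $2^{d/30}$ values of $a^\top J$.

Fix both, and suppose that $a^\top k_0,\dots,a^\top k_{j-1}$ have also been fixed. These data determine $V_{j+1}$, $s_j$, and everything in (4) except the integer $a^\top k_j$.

As this integer varies, the projection of $z_{j+2}$ onto $V_{j+1}^\perp$ runs through equally spaced points on a line. Since $V_{j+1}\subseteq V_{t+1}$ and $i$ is free, the spacing is at least
$$\nu\Delta_j/2\ge10s_j/d^4 .$$
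The projection has norm $s_{j+2}\le2^{h_j}s_j$. Hence $a^\top k_j$ has at most $1+2^{h_j}d^4/5\le2^{h_j}d^4$ possible values.

The number of records is therefore at most
$$2^{d/30}\cdot2^{6\tau}\cdot2^{6\tau}d^{12\tau}\le2^{d/30+13\tau\log d}\le2^{d/20},$$
by (2). A record is produced by exactly $|C_i|$ choices of $a$. Those with $|C_i|<2^{0.9d}$ thus account for at most $2^{d/20+0.9d}$ of the $2^d$ choices. ∎

We next show that undetermined rows force further growth.

**Lemma 10.** $\Pr[\mathcal R_t,\ s_{t+2}<2s_t]\le e^{-\Omega(d)}$.

*Proof.* Let $\mathcal G$ be the event that $\mathcal R_t$ holds and every free row has $|C_i|\ge2^{0.9d}$. It is determined by $(\omega,\mathcal H_t)$. By Lemma 9 and a union bound over rows, it suffices to bound $\Pr[\mathcal G,\ s_{t+2}<2s_t]$.

Draw $S'$ uniformly from $C_1\times\dots\times C_d$. Given $(\omega,\mathcal H_t)$, the matrices $S$ and $S'$ are independent and identically distributed. In particular, $S'$ is unconditionally a uniform sign matrix.

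Let $P$ be the projection onto $V_{t+1}^\perp$, and put $Z=P(S-S')$. If $s_{t+2}<2s_t$ holds for both $S$ and $S'$, subtracting the two versions of (3) gives $\nu\|Z\tilde y_{t+1}\|<4s_t$. By conditional independence and Jensen's inequality,
$$\Pr[\mathcal G,\ s_{t+2}<2s_t]^2\le\Pr\big[\mathcal G,\ \nu\|Z\tilde y_{t+1}\|<4s_t\big]. \tag{5}$$

*The matrix $Z$ is large.* A row that is not free has $\|(I-P)e_i\|^2>3/4$. These quantities sum over all $i$ to $\dim V_{t+1}\le3\tau$. So at least $d-4\tau\ge d/2$ rows are free.

A Hamming ball of radius $d/4$ has at most $2^{0.82d}$ points. So on $\mathcal G$, except with probability $d\,2^{-0.08d}$, every free row has $\|S_i-S_i'\|^2\ge d$. Also $\|S-S'\|\le16\sqrt d$, except with probability $2e^{-3d}$. Outside these exceptions,
$$\|Z\|\le16\sqrt d,\qquad \|Z\|_F^2\ge\frac{d^2}2-3\tau\cdot256d\ge\frac{d^2}4. \tag{6}$$

*The probe cannot avoid $Z$.* The objects $\mathcal G$, $Z$, $\mu_t$ and $s_t$ are constructed without using $g_t$, which first enters in $k_t$ and $y_{t+1}$. Condition on them, and assume (6). Then $g_t$ is still standard Gaussian.

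The function $\phi(g)=\|Z(\mu_t/\sigma_t+g)\|$ is $16\sqrt d$-Lipschitz, and $\mathbb E\phi^2\ge d^2/4$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\phi\le256d$, so $\mathbb E\phi\ge d/3$. By Gaussian concentration [13], $\phi(g_t)\ge d/4$ except with probability $e^{-\Omega(d)}$.

Finally, $\|\tilde y_{t+1}-\mu_t-\sigma_tg_t\|_\infty\le\Delta_t$, and $Z$ maps this difference to a vector of norm at most $16d\Delta_t\le\sigma_t$. Hence
$$\nu\|Z\tilde y_{t+1}\|\ge\nu\sigma_t\Big(\frac d4-1\Big)\ge\frac{20s_t}d\cdot\frac d5=4s_t .$$
So the right side of (5) is $e^{-\Omega(d)}$. ∎

**Proof of Lemma 5.** By Lemma 10 and a union bound, with probability $1-e^{-\Omega(d)}$ the implication $\mathcal R_t\Rightarrow s_{t+2}\ge2s_t$ holds for every $0\le t\le3\tau-2$.

Suppose that it holds and that there is no overflow. Then $s_j\le2^\tau$ for all $j\le3\tau$, and induction gives $\mathcal R_t$ for every such $t$. Therefore
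$$s_{3\tau}\ge2^{\lfloor3\tau/2\rfloor-7}>2^\tau,$$
a contradiction. ∎

### C.3 Finite precision

**Proof of Lemma 6.** We enforce the controller's time bound, substituting zero controls if it is exceeded, and stop at the first overflow. We couple the exact simulation with one carried out to polynomially many bits.

For $t\ge2$, choose a unit vector orthogonal to $V_{t-1}$. Some coordinate of it has magnitude at least $1/\sqrt d$, so its inner product with $w_{t-1}$ has density at most $\sqrt d/(2\eta)$. Hence $\Pr[s_t<\eta/d^2]\le d^{-3/2}$. With probability $1-o(1)$, we thus have $s_t\ge\eta/d^2$ and $\|g_t\|\le d$ throughout.

On this event the Gram determinants $\prod_{1\le j\le t}s_j^2$ are at least $2^{-\mathrm{poly}(d)}$. All numbers in the computation are at most $2^{\mathrm{poly}(d)}$, and all divisors and radicands are at least $2^{-\mathrm{poly}(d)}$. There are polynomially many arithmetic operations. So, as long as the discrete decisions of the two simulations agree, rounding errors are amplified by a total factor of at most $2^{\mathrm{poly}(d)}$.

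The discrete decisions are the floors defining $k_t$, the digits read by the controller, and the overflow tests. The vector $z_1$ is represented exactly. Every other state coordinate, and every argument of a floor, contains an independent uniform or Gaussian summand of scale at least $2^{-\mathrm{poly}(d)}$.

Each tested quantity, including $\|x_t\|^2$, is therefore within $\epsilon$ of a threshold with probability at most $2^{\mathrm{poly}(d)}\sqrt\epsilon$. Choose $\epsilon=2^{-\mathrm{poly}(d)}$ small enough for a union bound, and then a working precision that keeps all errors below $\epsilon$. All decisions agree with probability $1-o(1)$. ∎

## D Lower Bound for Unrestricted Algorithms

**Theorem 11.** *Let $d$ be large, and let $\tau\ge\log d$ be an integer with $\tau(\tau+p)\le d/400$. On the hard distribution, every controller overflows with probability $1-O(1/d)$. In particular, under unit noise every controller has start-up cost $2^{\Omega(\sqrt{d_x})}$.*

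*Proof.* Take $q=2^{2\tau+p}$, $r=1$ and $m=3\tau$. Since $\tau\le\sqrt d/20$, condition (2) holds.

For any seed $J$, each entry of $a^\top J$ takes at most $2dq\le2^{3\tau+p+1}$ values. Since
$$3\tau(3\tau+p+1)\le12\tau(\tau+p)\le d/30,$$
every seed is lossy. Lemmas 4 and 5 give the first claim.

For the second, take $p=0$ and $\tau=\lfloor\sqrt d/20\rfloor$. With probability $1-o(1)$, the instance is admissible and the regret at horizon $3\tau$ exceeds $4^\tau-3\tau(1+\beta^2)$. ∎
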